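\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Iup}{\mathcal{I}^{\uparrow}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}

\title{\textbf{Selling Information to a Competitor:\\ A Short Proof by Two Random Prices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A firm that sells information to a rival is paid for an improvement in decisions from which it also suffers. Falconer, Ratha, Kazempour, Pinson, and Kamgarpour characterize this firm's optimal menus in a common-prior model with binary states and actions, for two buyer types and for beliefs with a continuous positive density. We give a short, self-contained proof of their characterization. When the seller's loss from a correct decision does not exceed the buyer's gain, the problem splits into two ordinary pricing problems, one for each state, linked only by the requirement that two random prices have the same mean. One profit identity then gives both an upper bound and a menu that attains it, for every distribution of beliefs and without ironing. The regular and irregular continuum solutions follow as special cases, and a single inequality settles both two-type configurations.
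\end{abstract}

\section{Introduction}
\label{sec:introduction}

The firm most willing to pay for a demand forecast is often one that competes with its owner. A retailer that knows whether a product will sell can charge a rival for this knowledge, but it gives up the advantage it would have drawn from the rival's mistakes. The rival also has private information, so the retailer does not know what the forecast is worth to it. We ask how much theory is needed to find the retailer's best menu of products and prices.

Our benchmark is \citet{falconer2025}, who add a competitive loss to the binary model of \citet{bergemann2018}. Their main result is a characterization of profit-maximizing menus: their Propositions~8--10 treat two types, and their Propositions~12, 15, and~16 treat a continuum.\footnote{Numbers refer to the version dated September 30, 2026.} The continuum proof passes through six stages. Menus are first made responsive and then one-sided. The envelope theorem of \citet{milgrom2002} identifies the implementable allocations, and profit is rewritten as virtual surplus. A multiplier is then obtained from compactness and duality in a space of monotone functions, and the relaxed problem is solved with the ironing inequality of \citet{toikka2011}. One-sided experiments, the integral constraint on allocations, and the sufficiency of two informative products all appear, without competition, in \citet{bergemann2018}.

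Our tools come from the literature on monopoly pricing. Working with the buyer's indirect utility follows \citet{rochet1987}. The view of a one-good mechanism as a lottery over posted prices goes back to \citet{myerson1981} and \citet{riley1983}, and the use of revenue curves to \citet{bulow1989}. \citet{dworczak2021} optimize over such lotteries on two sides of a market joined by linear constraints. Choosing a cutoff type for each unit, as an alternative to ironing, is the method of \citet{goldman1984} and \citet{noldeke2007}. \citet{augias2026} shows how it recovers Toikka's solution for smooth objectives. Our translation into ironed virtual values in Section~\ref{sec:continuum} is an elementary instance of that link.

Related work on selling information asks when one price for full information is optimal or nearly so. \citet{bergemann2022} allow more actions and states, and \citet{kuwahara2026} describe buyers by their probability-weighted losses. \citet{huang2026} treat the removal of two kinds of error as two goods, in a model where the buyer contracts before seeing its own signal. We use both of these viewpoints. Our contribution is an exact decomposition of the competing seller's problem and the short proof that results from it.

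The idea is to regard being right in state~0 and being right in state~1 as separate goods. The buyer values each at the probability it assigns to that state. Suppose the seller posts a random price for each good, the two prices have the same mean, and this mean is rebated. Every feasible menu gives the buyer the same utility as some such scheme, with at least as many errors. Conversely, every such scheme is matched in utility by a feasible menu with at most as many errors. At fixed buyer utility, errors do not help a seller whose competitive loss is at most the buyer's gain. The two problems therefore have the same value, and it remains only to divide the rebate between the goods so that their optimal prices agree on average.

This argument applies directly to arbitrary finite-support experiments, so the preliminary reductions are not needed. All maximization takes place over the unit interval. Beyond the Fubini and Fatou theorems, we use only the basic properties of concave functions of one variable. The argument also needs no density, and so covers belief distributions with atoms or gaps.

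Section~\ref{sec:environment} recalls the model, and Section~\ref{sec:design} solves it for an arbitrary belief distribution. Sections~\ref{sec:two} and~\ref{sec:continuum} give the explicit two-type and continuum characterizations. Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs not given in the text.

\section{Environment}
\label{sec:environment}

We use the model of \citet{falconer2025}. The state is \(X\in\{0,1\}\). The buyer chooses an action in \(\{0,1\}\). If the action matches the state, the buyer gains one and the seller loses \(\tau\geq0\), its \emph{competitive exposure}. Throughout, \(s^+=\max\{s,0\}\) and \(s^-=\max\{-s,0\}\), and the index \(x\) runs over the two states.

\paragraph{Information structure}
The buyer's private type \(\theta\) is its probability of state~1 under a common prior. It has distribution \(F\) with support \(\Theta\subseteq[0,1]\). Write
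\[
  w_0(\theta)=1-\theta,\qquad w_1(\theta)=\theta,\qquad
  v(\theta)=\min\{\theta,1-\theta\}.
\]
Without further information, the buyer errs with probability \(v(\theta)\). An experiment \(E\) consists of finitely supported distributions \(\sigma(\cdot\mid x)\) on a fixed countable signal set. Its value is the reduction in the probability of error,
\[
  V(E,\theta)=v(\theta)-\sum_{m}\min_x\,w_x(\theta)\sigma(m\mid x),
\]
where \(m\) runs over signals. The experiment \(E(q_0,q_1)\) recommends an action, and its recommendation is correct with probability \(q_x\) in state \(x\). It is \emph{one-sided} if \(\max\{q_0,q_1\}=1\). Full information is \(E(1,1)\), while \(E(1,0)\) and \(E(0,1)\) are uninformative.

\paragraph{Menus and timing}
Before learning the state, the seller commits to a menu \((E_\theta,t(\theta))_{\theta\in\Theta}\) that is Borel in \(\theta\). The buyer selects at most one item, pays, sees the signal, and acts. The menu is \emph{feasible} if \(t\geq0\) and
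\[
  V(E_\theta,\theta)-t(\theta)\geq
  \max\bigl\{0,\;V(E_{\theta'},\theta)-t(\theta')\bigr\}
  \qquad\text{for all }\theta,\theta'\in\Theta.
\]
An \emph{optimal} menu maximizes, among all feasible menus, the profit relative to withholding,
\[
  \Pi=\int\bigl[t(\theta)-\tau V(E_\theta,\theta)\bigr]\,dF(\theta).
\]
Since \(t-\tau V\leq(1-\tau)V\), withholding is optimal when \(\tau\geq1\). From now on, \(0\leq\tau\leq1\).

\section{Mechanism Design}
\label{sec:design}

We summarize a menu by one concave function, represent that function by two random prices, and then optimize each price separately.

\paragraph{Loss functions}
Given a menu, fix for each type an optimal rule for acting on its own experiment. Any Borel choice will do, such as breaking ties toward action~0. Let \(e_x(\theta)\) be the probability that this rule errs in state \(x\). A buyer with belief \(z\) who copies both the purchase and the rule of type \(\theta\) has a \emph{loss}, meaning payment plus probability of error, of
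\[
  g_\theta(z)=t(\theta)+(1-z)e_0(\theta)+z\,e_1(\theta).
\]
A \emph{loss function} is a concave, 1-Lipschitz function \(g\) on \([0,1]\) with \(g(0)=g(1)=0\). A menu \emph{has loss function} \(g\) if, for every \(\theta\in\Theta\), the line \(g_\theta\) lies weakly above \(g\) and meets it at \(\theta\). Its slope \(e_1(\theta)-e_0(\theta)\) is then a supergradient of \(g\) at \(\theta\).

\begin{lemma}[Menus and loss functions]
\label{lem:loss}
\leavevmode
\begin{enumerate}
\item[(a)] Every feasible menu has a loss function.
\item[(b)] Let \(g\) be a loss function with a supergradient \(s(\theta)\in[-1,1]\) at each \(\theta\in\Theta\). Put
\[
  e_0=s^-,\qquad e_1=s^+,\qquad t=g-w_0e_0-w_1e_1.
\]
The menu selling \(E(1-e_0,1-e_1)\) at price \(t\) is feasible, obeying the recommendations is optimal, and the menu has loss function \(g\).
\end{enumerate}
\end{lemma}

\paragraph{Random prices}
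A \emph{balanced pair} consists of random variables \(C_0,C_1\) with values in \([0,1]\) and a common mean \(p\). Only their marginal laws matter. Define
\begin{equation}
  d_x(z)=\Pr\bigl(C_x>w_x(z)\bigr),
  \qquad
  g(z)=\sum_x\E\min\{C_x,w_x(z)\}-p.
  \label{eq:generated}
\end{equation}
A buyer offered the correct action in state \(x\) at price \(C_x\) refuses with probability \(d_x\), and \(g\) is its loss after a rebate of \(p\). We say that the pair \emph{generates} \(g\).

\begin{lemma}[Loss functions and random prices]
\label{lem:prices}
\leavevmode
\begin{enumerate}
\item[(a)] Every balanced pair generates a loss function, with supergradient \(d_1(z)-d_0(z)\) at each \(z\).
\item[(b)] Every loss function is generated by a balanced pair such that \(d_0(z)\leq s^-\) and \(d_1(z)\leq s^+\) whenever \(s\) is a supergradient at \(z\).
\end{enumerate}
\end{lemma}

The \emph{menu of a balanced pair} is the feasible menu obtained from Lemma~\ref{lem:loss}(b) with the generated \(g\) and with \(s=d_1-d_0\).

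\paragraph{The profit identity}
A seller posting price \(c\) for good \(x\) collects \(c\) from a buyer who accepts, and avoids the competitive loss \(\tau w_x\) from a buyer who refuses. Its return is
\[
  R_x(c)=\int\rho\bigl(c,w_x(\theta)\bigr)\,dF(\theta),
  \qquad
  \rho(c,w)=
  \begin{cases}
    c, & c\leq w,\\
    \tau w, & c>w.
  \end{cases}
\]
For \(\lambda\in\mathbb R\), charge the shares \(\lambda_0=\lambda\) and \(\lambda_1=1-\lambda\) of the rebate to the two goods.

Consider a menu and a balanced pair generating \(g\), with \(t+\sum_xw_xe_x=g\) for \(F\)-almost every type. Since \(V=v-\sum_xw_xe_x\) and \(\rho(c,w)=\min\{c,w\}-(1-\tau)w\ind\{c>w\}\),
\begin{align*}
  t-\tau V
  &=g-(1-\tau)\sum_xw_xe_x-\tau v\\
  &=\sum_x\E\rho(C_x,w_x)-p-\tau v-(1-\tau)\sum_xw_x(e_x-d_x).
\end{align*}
Integrate, put \(\bar v=\int v\,dF\), and use \(p=\sum_x\lambda_x\E C_x\). For every \(\lambda\), this gives
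\begin{equation}
  \Pi=\sum_x\E\bigl[R_x(C_x)-\lambda_xC_x\bigr]-\tau\bar v
  -(1-\tau)\sum_x\int w_x(e_x-d_x)\,dF.
  \label{eq:identity}
\end{equation}

\paragraph{Optimal menus}
The identity suggests solving two separate pricing problems. Let
\[
  P_x(\lambda)=\operatorname*{arg\,max}_{c\in[0,1]}\bigl[R_x(c)-\lambda_xc\bigr],
  \qquad
  D(\lambda)=\sum_x\max_{c\in[0,1]}\bigl[R_x(c)-\lambda_xc\bigr].
\]
A \emph{\(\lambda\)-pair} is a balanced pair with \(C_x\in P_x(\lambda)\) almost surely for both \(x\). We call \(\lambda\) \emph{clearing} if
\begin{equation}
  \min P_0(\lambda)\leq\max P_1(\lambda)
  \qquad\text{and}\qquad
  \min P_1(\lambda)\leq\max P_0(\lambda).
  \label{eq:clearing}
\end{equation}
The convex hulls of the two sets then share a point \(p\). Randomizing between the endpoints of each set, with mean \(p\), yields a \(\lambda\)-pair. The following is our main result.

\begin{proposition}[Optimal menus for any belief distribution]
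\label{prop:main}
Let \(F\) be any distribution on \([0,1]\), and let \(0\leq\tau\leq1\).
\begin{enumerate}
\item[(a)] The sets \(P_x(\lambda)\) are nonempty and compact, and some \(\lambda\in[0,1]\) is clearing.
\item[(b)] If \(\lambda\) is clearing, the menu of every \(\lambda\)-pair is optimal, and the optimal profit is \(D(\lambda)-\tau\bar v\).
\item[(c)] If \(\lambda\) is clearing and \(\tau<1\), a feasible menu is optimal if and only if, for some \(\lambda\)-pair and \(F\)-almost every type,
\[
  w_xe_x=w_xd_x\quad(x=0,1)
  \qquad\text{and}\qquad
  t=\sum_x\E\bigl[C_x\ind\{C_x\leq w_x\}\bigr]-p.
\]
\end{enumerate}
\end{proposition}

The two-product bound of \citet{bergemann2018} extends at once.

\begin{corollary}[Two products suffice]
\label{cor:two}
For any \(F\) and \(0\leq\tau<1\), some optimal menu gives almost every type no information, full information, or one fixed one-sided experiment.
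\end{corollary}

\begin{proof}
At a clearing \(\lambda\), the point \(p=\max_x\min P_x(\lambda)\) lies in one of the two sets, say \(P_0(\lambda)\), and in the convex hull of the other. Take a \(\lambda\)-pair with \(C_0=p\) and with \(C_1\) supported on at most two points. Then \(d_0\in\{0,1\}\) and \(d_1\in\{0,\varepsilon,1\}\) for a fixed \(\varepsilon\). The menu of this pair has \(e_x\leq d_x\) and earns \(D(\lambda)-\tau\bar v\), so \eqref{eq:identity} forces \(e_x=d_x\) for almost every interior type. As the menu is one-sided, \((e_0,e_1)\) is \((1,0)\), \((0,1)\), \((0,0)\), or \((0,\varepsilon)\). Types 0 and 1 pay nothing and can be given no information.
\end{proof}

\section{Two posterior types}
\label{sec:two}

With two types, it is quickest to apply the copying argument behind Lemma~\ref{lem:loss} directly. Let type \(\theta_h>1/2\) have probability \(\gamma\in(0,1)\), let the other type be \(\theta_\ell\), and suppose
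\[
  H=v(\theta_h)>L=v(\theta_\ell)>0.
\]
Let \(y\) be the state that type \(\ell\) considers less likely, and put \(K=w_y(\theta_h)\). If the types would take the same action without information, then \(K=H\). If they would take opposite actions, then \(K=\theta_h\). This number is the only difference between the two configurations. Define
\[
  r(\alpha)=\bigl(H-K+(K-L)\alpha\bigr)^+,
  \qquad
  \bar\alpha=\frac{K-H}{K-L},
  \qquad
  \bar\gamma=\frac{(1-\tau)L}{K-\tau L}.
\]
For \(\alpha\in[0,1]\), let \(E^\alpha\) recommend correctly with probability \(\alpha\) in state \(y\) and with probability one in the other state. Let \(\mathcal M(\alpha)\) sell \(E^\alpha\) to type \(\ell\) at price \(L\alpha\), and full information to type \(h\) at price \(H-r(\alpha)\).

\begin{proposition}[Optimal two-type menus]
\label{prop:two}
In this setting, let \(0\leq\tau<1\). Every optimal menu reveals the state to type \(h\). Each \(\mathcal M(\alpha)\) is feasible, and the set of \(\alpha\) for which it is optimal is \(\{1\}\) if \(\gamma<\bar\gamma\), \(\{\bar\alpha\}\) if \(\gamma>\bar\gamma\), and \([\bar\alpha,1]\) if \(\gamma=\bar\gamma\).
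\end{proposition}

At \(\alpha=1\), both types buy full information at price \(L\). At \(\alpha=\bar\alpha\), type \(h\) pays \(H\). With the same default action, \(\bar\alpha=0\) and type \(\ell\) is excluded. With opposite defaults, it buys \(E(1,\bar\alpha)\), where \(\bar\alpha=(2\theta_h-1)/(\theta_h-\theta_\ell)\). These are Propositions~8--10 of \citet{falconer2025}.

\section{Continuum of types}
\label{sec:continuum}

In this section, \(F\) has a continuous, strictly positive density \(f\) on \([0,1]\). The virtual values of \citet{falconer2025} are
\[
  \Phi_-(\theta)=F(\theta)+(1-\tau)\theta f(\theta),
  \qquad
  \Phi_+(\theta)=F(\theta)-(1-\tau)(1-\theta)f(\theta).
\]
They describe the slopes of our two return curves: \(R_0'(c)=\Phi_+(1-c)\) and \(R_1'(c)=1-\Phi_-(c)\). As \(R_x(0)=0\),
\begin{equation}
  R_0(c)-\lambda_0c=\int_{1-c}^1(\Phi_+-\lambda)\,d\theta,
  \qquad
  R_1(c)-\lambda_1c=\int_0^c(\lambda-\Phi_-)\,d\theta.
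  \label{eq:slopes}
\end{equation}

\paragraph{Regularity}
The distribution is \emph{regular at \(\tau\)} if both virtual values are strictly increasing. Each pricing problem then has a unique solution, so neither price is random. This gives Proposition~12 of \citet{falconer2025}.

\begin{proposition}[One price under regularity]
\label{prop:regular}
Let \(0\leq\tau<1\), and let \(F\) have a continuous positive density and be regular at \(\tau\). Exactly one \(c\in(0,1/2)\) satisfies \(\Phi_-(c)=\Phi_+(1-c)\), and this common value is a clearing multiplier. It is optimal to sell full information at price \(c\) to the types in \([c,1-c]\) and nothing to the others. Every optimal menu has the same payments and error probabilities almost everywhere.
\end{proposition}

\paragraph{Beyond regularity}
Proposition~\ref{prop:main} already solves the irregular case. What remains is to express its answer in the notation of \citet{falconer2025}.

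An \emph{allocation} \(I:[0,1]\to[-1,1]\) assigns \(E(1-I(\theta)^+,1-I(\theta)^-)\) to type \(\theta\). It is \emph{implementable} if some prices make this a feasible menu in which obeying is optimal. Let \(\Iup\) be the set of nondecreasing allocations, and put
\[
  B(I)=\int_0^1I\,d\theta,
  \qquad
  \Lag_\lambda(I)=\int_0^1\bigl[(\Phi_+-\lambda)I^++(\lambda-\Phi_-)I^-\bigr]\,d\theta.
\]
Thus \(\Lag_0\) is virtual surplus and \(\Lag_\lambda=\Lag_0-\lambda B\). Let \(\Hc_\pm(z)=\int_0^z\Phi_\pm\,d\theta\), and let \(\widetilde\Phi_\pm\) be the right derivative (the left derivative at 1) of the greatest convex minorant of \(\Hc_\pm\). Define the nondecreasing allocations
\[
  \underline I_\lambda=\ind\{\widetilde\Phi_+>\lambda\}-\ind\{\widetilde\Phi_-\leq\lambda\},
  \qquad
  \overline I_\lambda=\ind\{\widetilde\Phi_+\geq\lambda\}-\ind\{\widetilde\Phi_-<\lambda\}.
\]

\begin{proposition}[The solution in ironed form]
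\label{prop:ironed}
Let \(F\) have a continuous positive density, and let \(0\leq\tau\leq1\).
\begin{enumerate}
\item[(a)] An allocation is implementable if and only if \(I\in\Iup\) and \(B(I)=0\). Its price is then \(t(\theta)=-\int_0^\theta I-(1-\theta)I(\theta)^+-\theta I(\theta)^-\), and its profit is \(\Lag_0(I)-\tau\bar v\).
\item[(b)] For every \(\lambda\in\mathbb R\), all convex combinations of \(\underline I_\lambda\) and \(\overline I_\lambda\) maximize \(\Lag_\lambda\) on \(\Iup\). Every maximizer lies between these two allocations almost everywhere.
\item[(c)] Some \(\lambda^\star\) satisfies \(B(\underline I_{\lambda^\star})\leq0\leq B(\overline I_{\lambda^\star})\). For any such \(\lambda^\star\), every convex combination of these two allocations with \(B=0\) gives an optimal menu.
\item[(d)] An implementable allocation is optimal if and only if it maximizes \(\Lag_\lambda\) on \(\Iup\) for some \(\lambda\).
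\end{enumerate}
\end{proposition}

These are Propositions~11, 15, and~16 of \citet{falconer2025}. The jumps of their extremal allocations are given by the smallest and largest optimal prices, and their convex combination is a lottery between those prices.

\paragraph{Effects of competition}
The comparative statics follow by the brief arguments of \citet{falconer2025}, which we recall. The feasible set does not depend on \(\tau\), and each menu's profit is affine in \(\tau\) with slope \(-\int V\,dF\leq0\). Optimal profit is therefore nonincreasing and convex in \(\tau\), and average accuracy at an optimum is nonincreasing. Next,
\begin{equation}
  \Phi_-(c)-\Phi_+(1-c)=F(c)-F(1-c)+(1-\tau)c\bigl[f(c)+f(1-c)\bigr]
  \label{eq:cutoff}
\end{equation}
strictly decreases in \(\tau\) for \(c>0\). The posted price thus rises between any two exposure levels below one at which \(F\) is regular. For uniform beliefs it equals \(1/[2(2-\tau)]\). Finally, if \(f\) is continuously differentiable, then \(\Phi_\pm'\to f\) uniformly as \(\tau\uparrow1\), so \(F\) is regular for all \(\tau\) close enough to one.

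\section{Conclusions}
\label{sec:conclusion}

With binary states and actions, a common prior, and competitive exposure at most one, selling information to a competitor amounts to pricing two goods subject to equal expected prices. Under regularity and exposure below one, both prices are deterministic and the seller posts one price for full information. A partial experiment is needed only when a price must be randomized to equalize the means.

The argument depends on these assumptions in identifiable places. Binary states make the loss a function of one variable, whose rising and falling parts define the two prices. The common prior makes the seller's cost proportional to the buyer's gain, which produces the factor \(1-\tau\) in \eqref{eq:identity}. We make no claim about models with more states, more actions, or several buyers.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:loss}}]
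(a) Let \(g=\min\{v,\inf_{\theta\in\Theta}g_\theta\}\). This is an infimum of lines that are nonnegative on \([0,1]\) and have slopes in \([-1,1]\). It is therefore concave and 1-Lipschitz, and \(0\leq g\leq v\) makes it vanish at both endpoints. Type \(\theta\) can decline to buy and lose \(v(\theta)\), or copy any \(\theta'\) and lose \(g_{\theta'}(\theta)\). By feasibility, neither is less than \(g_\theta(\theta)\). Hence \(g_\theta(\theta)=g(\theta)\).

(b) Supergradients are monotone, so the menu is Borel. Under obedience, \(g_\theta\) is the supporting line of \(g\) at \(\theta\) with slope \(s(\theta)\). One of the two errors is zero, so \(t(\theta)\) equals \(g_\theta(0)\) or \(g_\theta(1)\) and is nonnegative. If type \(\theta\) buys the item of \(\theta'\) and obeys, it loses \(g_{\theta'}(\theta)\geq g(\theta)\), with equality for \(\theta'=\theta\). The other three rules, namely the two constant actions and reversing the recommendation, each err with certainty in some state because the experiment is one-sided. They lose at least \(v(\theta)\), as does not buying. Finally, \(v\geq g\) because \(g\) is 1-Lipschitz and vanishes at the endpoints.
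\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:prices}}]
For any random variables \(C_0,C_1\) in \([0,1]\),
\begin{equation}
  \E\min\{C_0,1-z\}=\int_z^1d_0,
  \qquad
  \E\min\{C_1,z\}=\int_0^zd_1.
  \label{eq:tails}
\end{equation}
Thus the pair is balanced exactly when \(\int_0^1(d_1-d_0)=0\), and it then generates \(g(z)=\int_0^z(d_1-d_0)\). Part~(a) follows because \(d_1-d_0\) is nonincreasing with values in \([-1,1]\).

For (b), the right derivative \(g'\) of a loss function is nonincreasing and right-continuous on \([0,1)\), with values in \([-1,1]\). There is therefore a random variable \(C_1\) in \([0,1]\) with \(d_1(z)=g'(z)^+\) for \(z<1\), and \(d_1(1)=0\). Every supergradient \(s\) at \(z<1\) is at least \(g'(z)\), so \(d_1(z)\leq s^+\). The same construction for \(z\mapsto g(1-z)\) gives \(C_0\) with \(d_0(z)\leq s^-\), and with \(d_0=(g')^-\) almost everywhere. Hence \(\int_0^z(d_1-d_0)=g(z)\) for every \(z\). As \(g(1)=0\), the pair is balanced and generates \(g\).
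\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
(a) Since \(\tau\leq1\), the bounded function \(\rho(\cdot,w)\) is upper semicontinuous. By Fatou's lemma, so is \(R_x\). Thus \(P_x(\lambda)\) is nonempty and compact, and a limit of maximizers along \(\lambda^n\to\lambda\) is a maximizer at \(\lambda\). Each inequality in \eqref{eq:clearing} therefore holds on a closed set of \(\lambda\in[0,1]\), and at every \(\lambda\) at least one of them holds. Because \(R_x(c)\leq c\) and \(R_x(0)=0\), we have \(0\in P_0(1)\) and \(0\in P_1(0)\), so both closed sets are nonempty. As \([0,1]\) is connected, they intersect.

(b) Take any feasible menu, its loss function from Lemma~\ref{lem:loss}(a), and the pair from Lemma~\ref{lem:prices}(b). Since \(e_1-e_0\) is a supergradient, \(d_x\leq(e_x-e_{1-x})^+\leq e_x\). Then \eqref{eq:identity} gives \(\Pi\leq D(\lambda)-\tau\bar v\). In the other direction, the menu of a \(\lambda\)-pair is feasible and has \(e_x=(d_x-d_{1-x})^+\leq d_x\). For that menu, \eqref{eq:identity} gives \(\Pi\geq D(\lambda)-\tau\bar v\).

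(c) If \(\tau<1\), equality in the upper bound just proved forces \(C_x\in P_x(\lambda)\) almost surely and \(w_x(e_x-d_x)=0\) almost everywhere. Then \(t=g-\sum_xw_xd_x\), which is the stated payment by \eqref{eq:generated}. Conversely, under the stated conditions \eqref{eq:identity} applies and gives \(\Pi=D(\lambda)-\tau\bar v\).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:two}}]
In any feasible menu, write the types' values for their own experiments as \(V_h\leq H\) and \(L\alpha\), with \(\alpha\in[0,1]\). Type \(\ell\) pays at most \(L\alpha\) and errs with probability \(L(1-\alpha)\). Since \(K>L\), we have \(w_x(\theta_h)\leq(K/L)\,w_x(\theta_\ell)\) in both states. By copying type \(\ell\), type \(h\) therefore errs with probability at most \(K(1-\alpha)\). Its value net of price must be at least \(\bigl(H-K(1-\alpha)-L\alpha\bigr)^+=r(\alpha)\), so
\begin{equation}
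  \Pi\leq\gamma\bigl[(1-\tau)V_h-r(\alpha)\bigr]+(1-\gamma)(1-\tau)L\alpha.
  \label{eq:two-bound}
\end{equation}

As in Lemma~\ref{lem:loss}(b), disobeying \(E^\alpha\) cannot beat acting without it, so \(V(E^\alpha,\theta)=\bigl(v(\theta)-(1-\alpha)w_y(\theta)\bigr)^+\). At price \(L\alpha\), this item leaves zero to type \(\ell\) and at most \(r(\alpha)\) to type \(h\). Full information costs \(H-r(\alpha)\geq H-r(1)=L\), so type \(\ell\) gains nothing from it. Thus \(\mathcal M(\alpha)\) is feasible and attains \eqref{eq:two-bound} with \(V_h=H\). Every optimal menu must then have \(V_h=H\), which for an interior belief means that the state is revealed.

The bound is strictly increasing in \(\alpha\) on \([0,\bar\alpha]\). On \([\bar\alpha,1]\) it is affine, with slope \((1-\gamma)(1-\tau)L-\gamma(K-L)=(K-\tau L)(\bar\gamma-\gamma)\).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:regular}}]
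The function \eqref{eq:cutoff} is continuous and strictly increasing in \(c\). It equals \(-1\) at \(0\) and \((1-\tau)f(1/2)>0\) at \(1/2\), so it has a unique root \(c\in(0,1/2)\). At \(\lambda=\Phi_-(c)=\Phi_+(1-c)\), regularity and \eqref{eq:slopes} give \(P_0(\lambda)=P_1(\lambda)=\{c\}\). Hence \(\lambda\) is clearing and the only \(\lambda\)-pair is \(C_0=C_1=c\). It has \(d_1=\ind\{\theta<c\}\), \(d_0=\ind\{\theta>1-c\}\), and payment \(c\,\ind\{c\leq\theta\leq1-c\}\). Apply Proposition~\ref{prop:main}(b) and~(c).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ironed}}]
For \(I\in\Iup\), the function \(I^+\) is nondecreasing and \(I^-\) is nonincreasing. There are therefore random prices \(C_0,C_1\) in \([0,1]\) with \(d_0=I^+\) and \(d_1=I^-\) almost everywhere. By \eqref{eq:tails}, \eqref{eq:slopes}, and Fubini's theorem,
\begin{equation}
  B(I)=\E C_0-\E C_1,
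  \qquad
  \Lag_\lambda(I)=\sum_x\E\bigl[R_x(C_x)-\lambda_xC_x\bigr].
  \label{eq:dictionary}
\end{equation}

(a) By Lemma~\ref{lem:loss}, \(I\) is implementable exactly when \(-I(\theta)\) is a supergradient of one loss function \(g\) at every \(\theta\). This means that \(I\in\Iup\), \(g(\theta)=-\int_0^\theta I\), and \(B(I)=0\). The price is \(g-w_0I^+-w_1I^-\). The pair above then generates \(g\) and has \(d_x=e_x\) almost everywhere, so \eqref{eq:identity} and \eqref{eq:dictionary} give the profit.

(b) By \eqref{eq:slopes}, each \(a\in P_1(\lambda)\) minimizes \(\Hc_-(z)-\lambda z\), and each \(b\in1-P_0(\lambda)\) minimizes \(\Hc_+(z)-\lambda z\), and there are no other minimizers. Compare \(a\) with \(b\) in both problems and add. As \(\Hc_--\Hc_+=(1-\tau)F\), we get \((1-\tau)F(a)\leq(1-\tau)F(b)\), so \(a\leq b\) if \(\tau<1\). If \(\tau=1\), both points minimize the same strictly convex function, so \(a=b\).

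Consequently, any prices \(C_x\in P_x(\lambda)\) have \(d_0d_1=0\), and \(I=d_0-d_1\in\Iup\) has \(I^+=d_0\) and \(I^-=d_1\). By \eqref{eq:dictionary}, the maximum of \(\Lag_\lambda\) is \(D(\lambda)\), and up to null sets these allocations are exactly its maximizers. They form a convex set, since the laws of the prices can be mixed. The least has \((C_0,C_1)=(\min P_0(\lambda),\max P_1(\lambda))\), and the greatest has \((C_0,C_1)=(\max P_0(\lambda),\min P_1(\lambda))\).

To identify these two allocations, let \(G(z)=\Hc_\pm(z)-\lambda z\) have minimum \(\mu\) and extreme minimizers \(z_1\leq z_2\). Its greatest convex minorant equals \(\mu\) on \([z_1,z_2]\). It exceeds \(\mu\) elsewhere: for \(z'>z_2\), continuity gives \(G(z)\geq\mu+\eta(z-z')^+\) for some \(\eta>0\), and likewise on the left. Thus \(\widetilde\Phi_\pm-\lambda\) is negative on \((0,z_1)\), zero on \((z_1,z_2)\), and positive on \((z_2,1)\). The least and greatest maximizers therefore agree with \(\underline I_\lambda\) and \(\overline I_\lambda\) outside a finite set.

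(c) We now have
\[
  B(\underline I_\lambda)=\min P_0(\lambda)-\max P_1(\lambda),
  \qquad
  B(\overline I_\lambda)=\max P_0(\lambda)-\min P_1(\lambda).
\]
The required inequalities are exactly \eqref{eq:clearing}, so Proposition~\ref{prop:main}(a) supplies \(\lambda^\star\). By (a) and~(b), a convex combination \(I^\star\) with \(B(I^\star)=0\) is implementable and earns \(D(\lambda^\star)-\tau\bar v\). This is optimal by Proposition~\ref{prop:main}(b).

(d) An implementable \(I\) earns \(\Lag_\lambda(I)-\tau\bar v\) for every \(\lambda\). If it is optimal, then \(\Lag_{\lambda^\star}(I)=D(\lambda^\star)\), so it maximizes \(\Lag_{\lambda^\star}\). If it maximizes some \(\Lag_\lambda\), it earns at least as much as \(I^\star\) and is optimal.
\end{proof}

\end{document}
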